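# Alarm Bisection: polynomial-time first-failure estimation for independent repairable subsystems with listed cuts, at any redundancy and any rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce alarm bisection, a simulation technique for the first failure of a system built from independent, finite, irreducible Markovian subsystems. Efficiency results for highly reliable systems usually fix the model and let its failure rates tend to zero, so they give no control as redundancy grows. We prove guarantees that hold uniformly over models.

Suppose the failure states are given by a list of cuts, each prescribing one state for some of the subsystems. Then the unreliability and the probability of failure within a regeneration cycle can be estimated to relative error $\delta$ in time polynomial in $1/\delta$ and the number $N$ of input bits. For monotone systems, so can the mean time to failure. The sizes of the cuts, the spread of the rates and the mission time are unrestricted.

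We also treat all-terminal networks with independently repaired two-state links, whose cuts are too many to list. Here the time is polynomial if the repair rates are within a polynomial factor of each other, and $N^{O(\log N)}\mathrm{poly}(1/\delta)$ in general. Under the randomised Exponential Time Hypothesis, the order $\log N$ of this exponent is optimal.

## 1. Introduction

A system can be dependable because its components rarely fail, or because many of them must be down together before it fails. Rare event simulation has a mature theory for the first mechanism. One writes the rates as powers of a small parameter $\epsilon$, and proves that the relative error of an estimator stays bounded, or vanishes, as $\epsilon\downarrow0$ in a fixed model.

The Path-ZVA method of Reijsbergen, de Boer, Scheinhardt and Juneja [2018] automates this approach. It analyses all states that are no harder to reach than system failure, removes the high-probability cycles among them, and derives a change of measure. Its authors identify high redundancy as the limitation of the method. The analysed set can then be exponentially large, and the many paths of higher $\epsilon$-order can outweigh the supposedly dominant ones. Multiple time scales add to the difficulty. While one component awaits a slow repair, the others may make exponentially many transitions, through exponentially many states.

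In this paper we ask whether first-failure measures can be estimated in polynomial time when redundancy and time scales both grow. We consider systems of *independent* subsystems. A subsystem may have its own spares, repair unit, and deferred or group repair, but no repair crew is shared between subsystems.

Our method searches in time and never enumerates states. A *pre-processing step* designs a random alarm that can sound only while the system is down. The alarm rarely misses a failure, yet sounds only polynomially often per failure on average. The *simulation step* decides whether the alarm sounds by repeatedly halving the time interval, generating only a polynomial part of the trajectory.

The resulting procedure is:

1. *fully polynomial for listed cuts*, whatever the cut sizes, rates and mission time (Theorem 4.10);
2. *applicable without a list* to all-terminal networks of two-state links, with an exponent that grows only doubly logarithmically with the spread of the repair rates (Theorem 4.11). For polynomial spread it also handles heterogeneous $k$-out-of-$n$ and series-parallel systems in polynomial time (Theorem 4.12);
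3. *optimal in the order of its exponent for networks* with unrestricted rates, under the randomised Exponential Time Hypothesis (Theorem 5.2).

Under that hypothesis, then, Karger's [1999] approximation scheme for static network unreliability has no polynomial-time counterpart for the first failure of repairable networks.

Section 2 gives the model and related work. Section 3 describes the algorithm, and Section 4 proves its guarantees. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Model & Preliminaries

### 2.1 Model setting

The system $X=(X^1,\dots,X^n)$ consists of $n$ independent, irreducible, finite continuous-time Markov chains. Each is given by its generator, with rational entries written in binary. There is an initial state $s$, a non-empty failure set $F\not\ni s$, and a rational mission time $T$.

Let $N$ be the total number of input bits, and $R$ the sum of all transition rates. We write $p^i_u$ and $p_u$ for the transition functions of $X^i$ and $X$. Let $\tau$ be the first entrance time of $F$, and
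$$U_x(t)=\mathbb P_x(\tau\le t).$$
We study the *unreliability* $U_s(T)$, the *mean time to failure* $\mathbb E_s\tau$, and the probability $\pi$ of reaching $F$ before returning to $s$. The last of these is the quantity estimated by Path-ZVA. A system is *monotone* if $U_x(t)\ge U_s(t)$ for all $x$ and $t$.

We consider three descriptions of $F$.

- **Listed cuts.** A *cut* prescribes one state for each subsystem in some subset and leaves the others free. The input lists $M$ cuts, and $F$ is their union. A fault tree given by its minimal cut sets is an example.
- **Networks.** The subsystems are two-state components, forming the edges of a connected multigraph on $\nu\ge2$ vertices. The system is down when the working edges do not connect all vertices.
- **Evaluable structures.** The subsystems are two-state components, and $F$ is closed under further failures. The probability of $F$ under any rational product distribution is computable exactly in polynomial time. Examples are $k$-out-of-$n$ and series-parallel systems.

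In the last two settings, component $i$ fails at rate $\lambda_i>0$ and is repaired at rate $\mu_i>0$, and all components are up in $s$. Such systems are monotone, by the usual coupling. For them we put
$$\mu=\sum_i\mu_i,\qquad \kappa=\frac{\max_i\mu_i}{\min_i\mu_i},\qquad \sigma=\frac{\log\kappa}{\log N}.$$
Neither the failure rates nor $T$ enter $\kappa$.

### 2.2 Approximation

By the *first-failure problem* with accuracy $\delta$ we mean two tasks:

- estimate $U_s(T)$ and $\pi$, and also $\mathbb E_s\tau$ if the system is monotone, within a factor $1\pm\delta$ with probability at least $3/4$;
- sample $(\tau,X_\tau)$ conditionally on $\tau\le T$, up to total variation distance $\delta$. The time is returned as a short interval in which it is to be placed uniformly.

Confidence can be raised by taking medians, and bounds on expected running time become worst-case bounds by a cut-off.

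We use some crude estimates throughout. If $u>0$ has $b$ bits, then $p_u(x,y)\ge2^{-\mathrm{poly}(N,b)}$. For $u\le1/R$ this follows by prescribing a simple path in each subsystem, and $\min_xp_u(x,y)$ is non-decreasing in $u$. Consequently
$$U_x(u)\ge2^{-\mathrm{poly}(N,b)},\qquad \mathbb E_x\tau\le2^{\mathrm{poly}(N)}.\tag{1}$$
Also, $\tau$ falls in a given interval of length $a$ with probability at most $Ra$ when $x\notin F$.

We need three published results.

- **Cut counting** [Karger and Stein 1996]. In a graph on $\nu$ vertices with non-negative weights and positive minimum cut, at most $\nu^{2j}$ cuts have weight at most $j$ times the minimum, for each integer $j\ge1$.
- **Cut listing** [Vazirani and Yannakakis 1992]. The cuts of a weighted graph can be listed deterministically in order of weight, with polynomial delay.
- **Steepest increase** [Yao 2002; see also He et al. 2019]. A phase-type density of order $d$, divided by $u^{d-1}$, is non-increasing in $u$.

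The last result implies that $p^i_u(x,y)/u^{d-1}$ is non-increasing when $X^i$ has $d$ states. To see this, add absorption at rate $a$ in state $y$, divide the absorption density by $a$, and let $a\downarrow0$.

### 2.3 Related work

Shahabuddin [1994] proved bounded relative error for balanced failure biasing, and Juneja and Shahabuddin [2001] dealt with high-probability cycles. Carrasco [1992] guided the simulation using minimal cuts. L'Ecuyer and Tuffin [2011] and Reijsbergen et al. [2018] obtained vanishing relative error through zero-variance approximation. Alexopoulos and Shultes [2001] designed a method for redundant systems. These methods allow dependence that we exclude, but do not give running times polynomial in the model description.

Barlow and Proschan [1976] studied the time to first failure of independently repaired components, obtaining bounds and ageing properties. We use their "new better than used" argument for the mean.

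The fully polynomial schemes known to us concern static or stationary measures. Karp, Luby and Madras [1989] treat unions of listed cuts, and Karger [1999] treats all-terminal unreliability. Recent static results include those of Cen, Li and Panigrahi [2025] and Feng, Fu and Guo [2026].

Closest to this paper is the scheme of Heidarzadeh, Sprintson and Singh [2017] for the steady-state *failure frequency*, which covers listed cuts and networks when repairs are sufficiently faster than failures. Frequency does not determine the time to first failure. Take two components in parallel, one with both rates $1$ and one with both rates $1/\epsilon$. The frequency exceeds $1/(4\epsilon)$, while the mean time to failure exceeds $1$. We know of no earlier fully polynomial scheme for first-failure measures with unrestricted cuts and rates.

Several of our ingredients are classical. Passing from hitting probabilities to occupation times follows Aldous [1989] and Adler, Blanchet and Liu [2012]. Algorithm 1 combines midpoint refinement of a path with Russian roulette and splitting [Kahn and Harris 1951] and size-biased trees [Lyons, Pemantle and Peres 1995]. Discarding all but near-minimum cuts is Karger's idea, and adding up several weight functions is familiar from multicriteria cuts [Armon and Zwick 2006].

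## 3. The Alarm Bisection Algorithm

### 3.1 Pre-processing: alarm intensities

Fix $x\notin F$ and $t>0$. Let $f(u,z)\ge0$ be defined for $u\in[0,t]$ and vanish for $z\notin F$. Imagine an alarm that sounds at rate $f(u,X_u)$. Given the trajectory, it stays silent during an interval $I$ with probability $e^{-L_I}$, where
$$L_I=\int_If(u,X_u)\,du.$$
Write $L=L_{[0,t]}$. We call $f$ a *$(K,\xi)$-intensity* for $(x,t)$ if
$$\mathbb E_xL\le K\,U_x(t),\tag{A1}$$
$$\mathbb E_x[e^{-L};\ \tau\le t]\le\xi\,U_x(t).\tag{A2}$$
We also require $f$ to be piecewise constant in $u$, with $\mathrm{poly}(K)$ pieces, and with breakpoints and values of $\mathrm{poly}(K)$ bits. The mean of $f(u,\cdot)$ under a rational product distribution must be computable in time polynomial in $K$ and the length of that distribution.

A *pre-processor of cost $K_0$* is a deterministic routine that receives $x$, a time $t$ of at most $b$ bits, and $\xi\in(0,1/2]$. For a known $K=K_0\,\mathrm{poly}(N,b,1/\xi)$, it runs in time $\mathrm{poly}(K)$ and does one of two things:

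- it returns a $(K,\xi)$-intensity for $(x,t)$; or
- it correctly reports that $U_x(t)\ge1/K$.

Both outcomes remain valid if $K$ is increased, and we take $K\ge N,b,1/\xi$. All times passed to the pre-processor will have bit length polynomial in $N$ and $\log(K/\delta)$. For each $\xi$ we may therefore use one value $K=\mathrm{poly}(N,K_0,1/\xi,1/\delta)$ in all calls. Pre-processors are constructed in Section 4.2.

### 3.2 Simulation: bisection and leaps

A *node* $v=(I,x,y)$ is a time interval together with the states at its two ends. The right end may be left free, which we write as $y=*$. Define
$$w(v)=\mathbb E[L_I\mid v],\qquad q(v)=1-\mathbb E[e^{-L_I}\mid v].$$
We can compute $w(v)$, and we want a coin with success probability close to $q(v)$.

Revealing the state at the midpoint of $I$ gives a left child $v'$ and a right child $v''$. We use primes for their values, and put $W=w'+w''$. By the Markov property,
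$$w(v)=\mathbb EW,\qquad q(v)=\mathbb E[q'+q''-q'q''].\tag{2}$$
The *tilted law* of the children has density $W/w(v)$ with respect to their true law.

Fix a threshold $\eta\in(0,1)$ and a depth $h\ge1$ with $2^{-h}t\max f<\eta$. Nodes of depth $h$ are *leaves*. Algorithm 1 takes a node and a mass $m$, where $m=w(v)$ if $w(v)\ge\eta$, and $m\le\eta$ otherwise. We abbreviate Hit$(v,w(v))$ to Hit$(v)$.

**Algorithm 1.** Hit$(v,m)$.

```
1  if w(v) = 0: return 0
2  if v is a leaf: return 1 with probability m, and 0 otherwise
3  if w(v) ≥ η:
4      draw v′, v″ from their true law
5      return Hit(v′) or Hit(v″)
6  draw v′, v″ from the tilted law
7  if W ≥ η:
8      with probability m/W return Hit(v′) or Hit(v″); otherwise return 0
9  choose one child v*, with probability w(v*)/W
10 return Hit(v*, m)
```

The recursion branches only where the expected number of alarms is at least $\eta$. Since expected mass is conserved, this happens a limited number of times at each depth.

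If the pre-processor reports that failure is not rare, direct simulation may still need exponentially many transitions. We then advance in leaps. Call a length $a$ *accepted* at $x$ if $a=0$ or the pre-processor returns an intensity for $(x,a)$. The symbol $\dagger$ denotes failure.

**Algorithm 2.** Leap$(x,t)$.

```
1  Δ := t/2^j, with j ≥ 0 least such that Δ ≤ 1/(2KR)
2  while t > 0:
3      if t is accepted at x: a := t
4      else: find by binary search a multiple a < t of Δ
             such that a is accepted at x and a + Δ is not
5      draw y from p_a(x, ·)
6      if y ∈ F or Hit(([0,a], x, y)) = 1: return †
7      x := y;  t := t − a
8  return x
```

Line 6 uses the intensity returned for $(x,a)$.

### 3.3 Numerical aspects

The operations above can be performed with error $\chi$ in time $\mathrm{poly}(K,h,1/\chi)$. Matrix exponentials are computed by scaling and squaring. For $v=([u_0,u_1],x,y)$ we have
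$$w(v)=\int_{u_0}^{u_1}\sum_zf(u,z)\prod_i\frac{p^i_{u-u_0}(x_i,z_i)\,p^i_{u_1-u}(z_i,y_i)}{p^i_{u_1-u_0}(x_i,y_i)}\,du.\tag{3}$$
The factors involving $y$ are omitted if $y=*$. The integrand is a mean under a product distribution, so we can evaluate it.

A non-zero $w(v)$ is at least $2^{-\mathrm{poly}(K,h)}$, so exponentially short pieces at the two ends can be dropped. On the remainder, steepest increase expresses the logarithm of each factor as a sum of two monotone functions of polynomial range. Binary search therefore finds polynomially many subintervals on which $f$ is constant in $u$ and each factor varies by a ratio of at most $1+\chi/n$. This gives $w(v)$ with relative error $O(\chi)$. The same method computes integrals of products of transition probabilities.

To sample the tilted law, draw $(u,z)$ in proportion to its contribution to (3), choosing $z$ one coordinate at a time. Then draw the midpoint state given the ends and $X_u=z$, independently for each subsystem. The total variation error is $O(\chi)$.

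An implementation uses one fixed approximation of $w$ throughout Algorithm 1. Recursion (4) below then holds with an extra error $O(\chi)w(v)$, which accumulates to $O(h\chi)w(v)$. Taking $\chi$ polynomially small absorbs this into the other errors. We therefore write the proofs for exact operations.

## 4. Performance of the Estimator

We first prove lemmas on the simulation step and on the pre-processing step, and then combine them into the main theorems. In statements about simulation, "polynomial" means polynomial in $N$, $K_0$, the bit length of the time, and the inverse accuracy.

### 4.1 The simulation step

**Lemma 4.1.** *Let $c$ be a state of a finite continuous-time Markov chain, $O_t$ the time spent in $c$ during $[0,t]$, and $g(t)=\mathbb E_cO_t$.*

*(a) From any initial law, the expected time in $c$ during an interval $I$ is at most $g(|I|)$ times the probability of visiting $c$ during $I$. In particular, $g(2t)\le2g(t)$.*

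*(b) For $a>0$, $\ \mathbb E_ce^{-O_t/a}\le a/g(t)$.*

*Proof.* Part (a) is the strong Markov property at the first visit. For (b), let $\phi(t)=\mathbb E_ce^{-O_t/a}$, which is non-increasing. Take expectations in
$$1-e^{-O_t/a}=\frac1a\int_0^te^{-(O_t-O_u)/a}\,dO_u.$$
This gives $1\ge a^{-1}\int_0^tp_u(c,c)\,\phi(t-u)\,du\ge g(t)\phi(t)/a$. ∎

To analyse Algorithm 1, put $r(v)=w(v)$ at leaves, and elsewhere
$$r(v)=\mathbb E[r'+r''-\mathbf 1_B\,r'r''],\qquad B=\{\max(w(v),W)\ge\eta\}.\tag{4}$$

**Lemma 4.2.** *Let $v$ lie $k$ levels above the leaves, with $w(v)>0$. Then* Hit$(v,m)$ *returns $1$ with probability $m\,r(v)/w(v)$, and makes at most $(k+1)(1+2km/\eta)$ calls in expectation. Moreover $r(v)\le\min(1,w(v))$, and*
$$0\le r(v)-q(v)\le(k+1)\,\eta\,w(v).$$

*Proof.* We use induction on $k$, noting that $q=r=0$ when $w=0$. At a leaf, $L_I<\eta$, so $0\le w-q\le\mathbb E[L_I^2\mid v]/2\le\eta w$. The other claims are immediate there.

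Let $k\ge1$. If $w(v)\ge\eta$, the success probability is (4). Otherwise, given the children, lines 7–10 succeed with probability $(m/W)(r'+r''-\mathbf 1_Br'r'')$. Averaging with the density $W/w(v)$ gives $m\,r(v)/w(v)$. In particular $r(v)$ is a probability, and $r(v)\le\mathbb EW=w(v)$.

On $[0,1]^2$, the function $a+b-ab$ is non-decreasing and 1-Lipschitz in each argument. Comparing (2) and (4) therefore gives
$$0\le r(v)-q(v)\le\mathbb E[(r'-q')+(r''-q'')+\mathbf 1_{B^c}\,q'q''].$$
On $B^c$ we have $q'q''\le w'w''\le\eta W$. So the right side is at most $(k+1)\eta\,\mathbb EW$.

Finally, the expected number of branchings is at most $km/\eta$. By induction, line 5 leads to at most $1+(k-1)w(v)/\eta$ of them, line 8 to at most $(m/W)(1+(k-1)W/\eta)$, and line 10 to at most $(k-1)m/\eta$. In each case the relevant threshold condition gives the bound. Each branching starts two chains of calls, and every chain has length at most $k+1$. ∎

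**Lemma 4.3.** *Given a pre-processor, $x\notin F$ and $\gamma\in(0,1)$, we can sample the variable that equals $\dagger$ if $\tau\le t$ and $X_t$ otherwise, up to total variation distance $\gamma$, in polynomial expected time.*

*Proof.* Run Algorithm 2 with $\xi=\gamma/3$. In each leap take $\eta=\xi/((h+1)K)$, which is compatible with a polynomial depth $h$.

Consider the exact version, in which line 6 uses a coin with probability $\mathbb P_x(\tau\le a\mid X_a=y)$. By the Markov property, its output has the required law. Since $L=0$ when no failure occurs,
$$\mathbf 1_{\{\tau\le a\}}-(1-e^{-L})=\mathbf 1_{\{\tau\le a\}}\,e^{-L}.\tag{5}$$
By (A1), (A2) and Lemma 4.2, the two versions of a leap can be coupled so that they differ with probability at most
$$\xi U_x(a)+(h+1)\eta K\,U_x(a)=2\xi U_x(a).$$
In the exact version, $U_x(a)$ is the probability that the current leap ends in failure. Its sum over all leaps thus has expectation at most $1$, and the total coupling error is at most $2\xi$.

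A leap chosen in line 4 has $U_x(a)\ge1/K-R\Delta\ge1/(2K)$, and in particular $a>0$. The exact version therefore makes at most $2K+1$ leaps in expectation. Stopping after $(2K+1)/\xi$ leaps adds error at most $\xi$. Each leap takes polynomial expected time by Lemma 4.2, because the mean of $w$ at its root is at most $K$. ∎

Let $Y=\dagger$ if $\tau\le t/2$, and $Y=X_{t/2}$ otherwise.

**Lemma 4.4.** *Given a pre-processor, $x\notin F$ and $\gamma\in(0,1/2]$, we can estimate $U_x(t)$ to relative error $O(\gamma)$, and sample $Y$ given $\tau\le t$ up to total variation distance $O(\gamma)$, in polynomial expected time.*

*Proof.* Write $U=U_x(t)$. We construct a trial that outputs a value or nothing, and a known number $c$ with $c/U$ polynomially bounded, such that
$$\sum_y\big|c\,\mathbb P(\text{output}=y)-\mathbb P_x(\tau\le t,\ Y=y)\big|\le\gamma U.\tag{6}$$
The trial then produces an output with inverse-polynomial probability, and repeating it proves both claims.

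Call the pre-processor for $(x,t)$ and $(x,t/2)$, with $\xi=\gamma/6$. If either call makes a report, then $U\ge1/K$. In that case take $c=1$, and simulate the two halves in turn by Lemma 4.3, each with error $\gamma/(4K)$. Output $Y$ if a failure occurs.

Otherwise let $f$ be the sum of the two intensities, the second extended by zero. For $v=([0,t],x,*)$ we have $w:=w(v)\le2KU$. Put
$$\eta=\frac{\gamma}{12hK},\qquad m=\max(w,\eta),\qquad c=\frac wm\le\frac{2KU}\eta.$$
Run Hit$(v,m)$, evaluating left children first. Output $\dagger$ if a $1$ comes from the left child of $v$. Output the midpoint state $y$ if a $1$ comes from the right child. As in Lemma 4.2,
$$c\,\mathbb P(\dagger)=\mathbb Er',\qquad c\,\mathbb P(y)=p_{t/2}(x,y)\,r''(1-\mathbf 1_Br').$$
Replace $r'$ by $q'$ in the first formula, and $r''(1-\mathbf 1_Br')$ by $q''(1-q')$ in the second. The total change is at most
$$\mathbb E[2(r'-q')+(r''-q'')+\mathbf 1_{B^c}\,r'r'']\le3h\eta w\le\gamma U/2.$$
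By (5) and (A2), $q'$ lies below $\mathbb P_x(\tau\le t/2\mid X_{t/2})$ by at most $\xi U$ on average. Likewise, $q'+q''(1-q')$ lies below $\mathbb P_x(\tau\le t\mid X_{t/2})$ by at most $\xi U$ on average. These two errors contribute at most $3\xi U=\gamma U/2$ to (6). ∎

### 4.2 The pre-processing step

Throughout this subsection $U=U_x(t)$. To detect failures that occur just before $t$, we use the intervals
$$I_j=[t-2^{1-j}t,\ t-2^{-j}t),\qquad 1\le j\le J+1.$$
By (1) we can choose $J=\mathrm{poly}(N,b,\log(1/\xi))$ such that $R\,2^{-J}t\le\xi U/2$. Failures after $I_J$ then contribute at most $\xi U/2$ to (A2). Our intensities vanish after $I_{J+1}$. Put $\theta=6/\xi$.

A cut $C$ is a single state $(c_i)$ of the chain formed by the subsystems it names. Lemma 4.1 therefore applies to it, with
$$g_C(t)=\int_0^t\prod_ip^i_u(c_i,c_i)\,du.$$
Let $U_C$ be the probability of visiting $C$ by time $t$, starting from $x$.

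**Lemma 4.5.** *For $M$ listed cuts, the function*
$$f(u,z)=\theta\sum_C\frac{\mathbf 1_{\{z\in C\}}}{g_C(|I_j|)},\qquad u\in I_j,$$
*satisfies (A1) and (A2) with $K=O(MJ/\xi)$. Hence listed cuts have a pre-processor of cost $1$.*

*Proof.* By Lemma 4.1(a), each pair $(C,j)$ contributes at most $\theta U_C\le\theta U$ to $\mathbb E_xL$. This proves (A1).

Suppose that $\tau\in I_j$ with $j\le J$, and choose a cut $C$ containing $X_\tau$. The next $|I_j|/2$ time units lie in $I_j\cup I_{j+1}$. There the coefficient of $C$ is at least
$$\frac{\theta}{g_C(|I_j|)}\ge\frac{\theta}{2g_C(|I_j|/2)}.$$
By the strong Markov property and Lemma 4.1(b), the conditional mean of $e^{-L}$ is at most $2/\theta=\xi/3$. This proves (A2), with room to replace the $g_C$ by close rational approximations. Means of $f$ under product distributions are sums of $M$ products. ∎

For two-state components, fix $t_-=1/(2\mu)$. Also fix $t_+=O(N)/\min_i\mu_i$, with $t_+>t_-$, such that for $u\ge t_+$ every entry of every $p^i_u$ is within a factor $1\pm1/(4n)$ of its limit. This is possible because the entries converge at rate $\lambda_i+\mu_i$ to limits that are at least $2^{-O(N)}$.

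**Lemma 4.6.** *Evaluable structures have a pre-processor of cost $\kappa$.*

*Proof.* Let $P_\infty$ be the stationary probability of $F$. From any state, the probability of being in $F$ at a time $u\ge t_+$ lies between $P_\infty/2$ and $2P_\infty$. If $t>t_+$, observing the chain at multiples of $t_+$ gives
$$U\ge1-e^{-tP_\infty/(4t_+)}\ge\tfrac15\min(1,\ tP_\infty/t_+).$$
So if $t>t_+$ and $tP_\infty\ge t_+$, we report $U\ge1/5$. In all other cases,
$$\int_0^t\mathbb P_x(X_u\in F)\,du\le t_+U+2tP_\infty\mathbf 1_{\{t>t_+\}}\le11t_+U.$$

Return $f(u,z)=\theta\max(\mu,1/|I_j|)\,\mathbf 1_F(z)$ for $u\in I_j$. Then $\mathbb E_xL\le\theta(11\mu t_++J+1)U$, and $\mu t_+=O(Nn\kappa)$. This gives (A1).

After a failure, the system stays down at least until the next repair. If $\tau\in I_j$ with $j\le J$, then $L$ stochastically dominates $\theta\min(E,1/2)$, where $E$ is standard exponential. The conditional mean of $e^{-L}$ is at most $1/(1+\theta)+e^{-\theta/2}\le\xi/2$, which gives (A2). ∎

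For networks we will find a short list of cuts that accounts for almost all failures. Let $\alpha_i(u)$ be the probability that component $i$ is down at time $u$, starting from $x_i$. Let $\beta_i(u)$ be the same probability starting from the down state. Then $\beta_i$ is decreasing, and $\alpha_i$ either equals $\beta_i$ or is increasing and concave with $\alpha_i(0)=0$. Also
$$\alpha_i\le\beta_i,\qquad \beta_i(u)\ge e^{-\mu_iu},\qquad \alpha_i(cu)\le c\,\alpha_i(u)\quad(c\ge1).$$

We identify a set $C$ of components with the cut in which all of them are down, and write $\alpha_C$ and $\beta_C$ for the products over $C$. Since $\alpha_C(u')\ge(u'/u)^n\alpha_C(u)$ for $u'\le u$, Lemma 4.1(a) gives
$$U_C\ge\frac{u\,\alpha_C(u)}{(n+1)\,g_C(u)}\qquad(0<u\le t).\tag{7}$$

Let $\mathcal G$ consist of the times $t(1+1/n)^{-l}$, $l=0,1,\dots$, up to and including the first that is at most $t_-$. Let $J_u$ be the least $j\ge0$ with $2^{-j}u\le t_-$. Define
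$$V_C(u)=\min_{0\le j\le J_u}\frac{2^j\,\alpha_C(u)}{\beta_C(2^{-j}u)}.$$

**Lemma 4.7.** *For every set $C$ of components,*
$$\frac{\max_{u\in\mathcal G}V_C(u)}{(n+1)(J_t+2)}\le U_C\le5n\sum_{u\in\mathcal G}V_C(u).$$

*Proof.* Let $S=\max_{0\le j\le J_u}2^{-j}u\,\beta_C(2^{-j}u)=u\,\alpha_C(u)/V_C(u)$. Since $\beta_C$ decreases, $g_C(u)\ge S$. Split $[0,u]$ at the points $2^{-j}u$, and use $\beta_C(t_-)\ge1/2$ on the first piece. This gives $g_C(u)\le(J_u+2)S$, and the lower bound follows from (7).

For the upper bound, the strong Markov property gives
$$U_C\,g_C(t/n)\le\int_0^{t+t/n}\alpha_C(u)\,du.$$
For $u\in\mathcal G$ we have $\alpha_C\le e\,\alpha_C(u)$ on $[u,(1+1/n)u]$. For the least $u\in\mathcal G$ we also have $\alpha_C\le2\alpha_C(u)$ on $[0,u]$. The integral is therefore at most $5\sum_{u\in\mathcal G}u\,\alpha_C(u)$. By concavity, $g_C(t/n)\ge g_C(u)/n\ge u\,\alpha_C(u)/(nV_C(u))$ for every $u\in\mathcal G$. Dividing term by term gives the claim. ∎

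In Karger's static setting, minus the log-probability of a cut is a sum of edge weights. Here $-\log V_C(u)$ is a maximum of such sums, one for each time scale. The next proof shows that logarithmically many of these scales control all the others.

**Lemma 4.8.** *Networks have a pre-processor of cost $\nu^{O(\log(2+\sigma))}$.*

*Proof.* Fix $u\in\mathcal G$. For $0\le j\le J_u$ put
$$c_j(i)=\log_2\frac{\beta_i(2^{-j}u)}{\alpha_i(u)},$$
and put $c_j=c_{J_u}$ for larger $j$. These weights are non-negative and non-decreasing in $j$. Writing $c_j(C)$ for their sum over a cut of the graph, we have
$$\varphi(C):=-\log_2V_C(u)=\max_{0\le j\le J_u}\big(c_j(C)-j\big)\ge0.$$

*Relevant scales.* Let $D=\lceil\log_2(t_+/t_-)\rceil$ and $j_*=\max(0,J_u-D)$. If $j<j_*$, then $2^{-j}u\ge t_+$, and so
$$c_j(C)\le n\log_2\frac{4n+1}{4n-1}\le1.$$
Hence, if $\varphi(C)>1$, the maximum is attained at some $j\in[j_*,J_u]$.

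*A combined weight.* Put
$$\psi_0=1+\lceil16\log_2N\rceil,\qquad k=2+\lceil\log_2(1+D/\psi_0)\rceil.$$
Since $D\le\log_2\kappa+O(\log N)$, we have $k=O(\log(2+\sigma))$. For an integer $\psi\ge\psi_0$, let $e_l=2^l(j_*+\psi)$ for $0\le l\le k-2$. Then $e_{k-2}\ge j_*+D\ge J_u$. Give edge $i$ the weight
$$\omega_\psi(i)=\sum_{l=0}^{k-2}\frac{c_{e_l}(i)}{e_l},$$
rounded up to a rational number by at most $1/(4n)$. We claim that
$$\varphi(C)\ge\psi\ \Longrightarrow\ \omega_\psi(C)\ge\tfrac12,\tag{8}$$
$$\omega_\psi(C)\le k+2\varphi(C)/\psi.\tag{9}$$

For (8), choose $j\in[j_*,J_u]$ with $c_j(C)\ge j+\psi$, and the least $l$ with $e_l\ge j$. If $l=0$ then $e_l\le j+\psi$, and otherwise $e_l<2j$. In both cases $c_{e_l}(C)\ge c_j(C)\ge e_l/2$. For (9), use $c_{e_l}(C)\le e_l+\varphi(C)$ and $\sum_l1/e_l\le2/\psi$.

*Choosing $\psi$.* Suppose the minimum cut for $\omega_{\psi_0}$ is below $1/2$. By (8), some cut has $V_C(u)>2^{-\psi_0}$. Lemma 4.7 then gives $U\ge1/\mathrm{poly}(N,b)$, which we report.

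Otherwise, double $\psi$ until the minimum cut is at least $1/2$ for $\omega_\psi$ and below $1/2$ for $\omega_{2\psi}$. This happens at a polynomially bounded $\psi$, because $\omega_\psi(C)\le2c_{J_u}(C)/\psi+1/4$. By (8) for $2\psi$,
$$\max_CV_C(u)\ge2^{-2\psi}.$$

*The list.* For an integer $a\ge0$, cut counting shows that at most $\nu^{4k+8a}$ cuts have $\omega_\psi(C)\le k+2a$. By (9), they include all cuts with $\varphi(C)\le a\psi$. List these cuts for $a=A$, where $A\ge3$. Since $2^\psi\ge2\nu^{16}$, the other cuts satisfy
$$\sum_{C\text{ unlisted}}V_C(u)\le\sum_{a\ge A}\nu^{4k+8(a+1)}\,2^{-a\psi}\le2^{-2\psi}\,\nu^{4k+24}\,\nu^{-8(A-2)}.$$
Given $\xi'\in(0,1)$, take the least $A$ with $\nu^{8(A-2)}\ge\nu^{4k+24}/\xi'$. The sum is then at most $\xi'\max_CV_C(u)$, and the list has at most $\nu^{8k+48}/\xi'$ members.

Let $\mathcal C$ be the union of these lists over $u\in\mathcal G$. The two inequalities of Lemma 4.7 give
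$$\sum_{C\notin\mathcal C}U_C\le5n(n+1)(J_t+2)\,|\mathcal G|\,\xi'\,U.$$
For a suitable $\xi'=\xi/\mathrm{poly}(N,b)$ this is at most $\xi U/2$. Return the intensity of Lemma 4.5 for the list $\mathcal C$, with accuracy $\xi/2$. It satisfies (A1) for the network, and the unlisted cuts add at most $\xi U/2$ to (A2). ∎

### 4.3 Main results

**Theorem 4.9.** *For systems as in Section 2.1 that have a pre-processor of cost $K_0$, the first-failure problem can be solved in time $\mathrm{poly}(N,K_0,1/\delta)$.*

*Proof.* It suffices to obtain errors $O(\delta)$ for small $\delta$. Every estimate below is repeated often enough that all of them hold together with high probability. Lemma 4.4 already estimates $U_s(T)$.

*The first failure.* Maintain a triple $(u,x,t)$, meaning that $X_u=x$ and $u<\tau\le u+t$. Start from $(0,s,T)$. Sample $Y$ by Lemma 4.4. Move to $(u,x,t/2)$ if $Y=\dagger$, and to $(u+t/2,Y,t/2)$ otherwise. By the Markov property, exact steps would give the correct conditional law of each triple.

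Continue until $Rt\le\delta$ and $TR^2t\le\delta U_s(T)$. By (1), a polynomial number of steps, fixed in advance, suffices. We can therefore keep their total error below $\delta$. Then choose a transition from $x$ into $F$ in proportion to its rate, and place it uniformly in the final interval. If there is no such transition, or an earlier step returned a state in $F$, the output is arbitrary.

The probability that any of the $T/t$ intervals of length $t$ contains two jumps is at most $TR^2t$. Given $\tau\le T$, it is at most $\delta$. When the final interval contains only one jump, the density of its time and target is within a factor $e^{Rt}$ of our choice. The total error is $O(\delta)$.

*The probability $\pi$.* Let $O_t$ be the time spent in $s$ up to $t$, and $H_z(t)=\mathbb E_zO_t$. Then $H_z\le g:=H_s$ by Lemma 4.1(a). Put $G=\mathbb E_sO_\tau$ and $G_t=\mathbb E_sO_{\tau\wedge t}$. The number of sojourns in $s$ before $\tau$ is geometric with mean $1/\pi$. With $R_s$ the exit rate of $s$, this gives
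$$\pi=\frac1{R_s\,G}.\tag{10}$$
By the strong Markov property,
$$G_t=g(t)-U_s(t)\,\mathbb E_s[H_{X_\tau}(t-\tau)\mid\tau\le t].$$
The functions $H_z$ are computable by Section 3.3. Using the sampler above with horizon $t$, we can thus estimate $\rho(t)=G_t/g(t)$ to any inverse-polynomial additive error.

For $a>0$, Markov's inequality and Lemma 4.1(b) give
$$\mathbb P_s(\tau>t)\le\mathbb P_s(O_{\tau\wedge t}>a)+\mathbb P_s(O_t\le a)\le\frac{G_t}a+\frac{e\,a}{g(t)}.$$
With $a=\sqrt{G_t\,g(t)}$, this is at most $4\sqrt{\rho(t)}$. From any state, the expected time in $s$ before failure is at most $G$. Hence
$$\big(1-4\sqrt{\rho(t)}\big)\,G\le G_t\le G.\tag{11}$$

Start at $t=1/R_s$, where the first sojourn alone gives $\rho(t)\ge1/2$. Double $t$, estimating $\rho$ to within $\delta^3$, until the estimate is at most $\delta^2$. Polynomially many doublings suffice, since $G\le2^{\mathrm{poly}(N)}$ and $g(t)\ge2^{-\mathrm{poly}(N)}t$. As $\rho(2t)\ge\rho(t)/2$, the final value satisfies $\delta^2/4\le\rho(t)\le2\delta^2$. We then know $G_t$ to relative error $O(\delta)$, and (10) and (11) give $\pi$.

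*The mean time to failure.* Let $S=1-U_s$. For a monotone system, $S(t+u)\le S(t)S(u)$. Double $t$ from $1/(4R)$, estimating $S$ to within $1/6$, until the estimate is at most $1/2$. By (1) this takes polynomially many steps.

At that point $S(t)\le2/3$ and $S(t/2)\ge1/3$. So $\mathbb E_s\tau\ge t/6$ and $\int_{jt}^\infty S\le3t(2/3)^j$. Take $j=O(\log(1/\delta))$, and form a Riemann sum on $[0,jt]$ with mesh $\delta t$, using estimates of $S$ with additive error $\delta/j$. Since $S$ is monotone, the total error is $O(\delta t)$. ∎

Combining Theorem 4.9 with Lemmas 4.5, 4.8 and 4.6, respectively, gives the following results. For the second, note that $\log\kappa=O(N)$.

**Theorem 4.10.** *For independent, finite, irreducible subsystems with listed cuts, the first-failure problem can be solved in time $\mathrm{poly}(N,1/\delta)$. In particular, $U_s(T)$ and $\pi$ have fully polynomial randomised approximation schemes, and so does $\mathbb E_s\tau$ for monotone systems.*

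**Theorem 4.11.** *For all-terminal networks with independent two-state links, the first-failure problem can be solved in time*
$$\nu^{O(\log(2+\sigma))}\,\mathrm{poly}(N,1/\delta).$$
*This is always at most $N^{O(\log N)}\mathrm{poly}(1/\delta)$. It is polynomial if $\kappa\le N^{O(1)}$, for arbitrary failure rates and mission times.*

**Theorem 4.12.** *For evaluable structures with independent two-state components, the first-failure problem can be solved in time $\mathrm{poly}(N,\kappa,1/\delta)$.*

If all repair rates have $\epsilon$-order zero, then $\kappa$ stays bounded as $\epsilon\downarrow0$. All three running times are then polynomial in $\log(1/\epsilon)$, and the guarantees do not require $\epsilon$ to be small.

## 5. Polynomial Time for Every Network?

One might suspect that the exponent in Theorem 4.11 is an artefact of our proof. We show that its order cannot be improved for unrestricted rates. The reason is that every repair time scale places a separate linear constraint on the cuts that are likely to fail.

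Give each two-state component $i$ a *class* $l$ and an integer *weight* $c_i\ge1$. Give the classes integer *budgets* $1\le B_1\le B_2\le\cdots$. For a component of class $l$, set
$$\mu_i=\epsilon^{-B_l},\qquad\lambda_i=\epsilon^{c_i}\mu_i.$$
Write $c(A)$ for the total weight of a set $A$, and $C_{\le l}$ for the members of $C$ of class at most $l$. We say that $C$ *fits* if $c(C_{\le l})\le B_l$ for all $l$.

**Lemma 5.1.** *Let $\epsilon\le1/(4n)$, and start with all components up. If $C$ fits, then with probability at least $1/(8n^2)$ its members are simultaneously down at some time in $[0,1]$. If $C$ does not fit, the probability that this happens in $[0,t]$ is at most $n\epsilon t$.*

*Proof.* Put $P_i=\lambda_i/(\lambda_i+\mu_i)\le\epsilon^{c_i}$. At every time, component $i$ is down with probability at most $P_i$.

Suppose that $A=C_{\le l}$ has $c(A)\ge B_l+1$. The expected rate of transitions that complete the failure of $A$ is at most
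$$\sum_{i\in A}\lambda_i\prod_{j\in A\setminus\{i\}}P_j\le n\,\epsilon^{c(A)-B_l}\le n\epsilon.$$
This proves the second claim.

Now suppose that $C$ fits, and let $P_C=\prod_{i\in C}P_i$. Then $\alpha_C(1)\ge(1-e^{-1/\epsilon})^nP_C\ge\frac34P_C$. Also $\beta_i(u)/P_i=1+\epsilon^{-c_i}e^{-(\lambda_i+\mu_i)u}$. Expanding the product and integrating gives
$$\frac{g_C(1)}{P_C}\le1+\sum_{\emptyset\ne A\subseteq C}\frac{\epsilon^{-c(A)}}{\max_{i\in A}\mu_i}.$$
The sets $A$ whose highest class is $l$ contribute at most
$$\epsilon^{B_l}\prod_{i\in C_{\le l}}(1+\epsilon^{-c_i})\le(1+\epsilon)^n\le2.$$
At most $n$ classes occur, so $g_C(1)\le3nP_C$. The first claim follows from (7). ∎

The randomised Exponential Time Hypothesis (cf. Impagliazzo and Paturi [2001]) implies that no bounded-error algorithm decides 3-SAT on $a$ variables in time $2^{o(a)}$.

**Theorem 5.2.** *Consider approximating any one of $U_s(1)$, $\pi$ and $\mathbb E_s\tau$ within a factor $2$, with bounded error probability and unrestricted rates.*

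*(a) For networks, this cannot be done in time $N^{o(\log N)}$, unless the randomised Exponential Time Hypothesis fails.*

*(b) For series-parallel systems of two-state components, it is NP-hard.*

*(c) It is also NP-hard if $F$ is a single product of sets of subsystem states, even when the subsystems have bounded size.*

*Proof.* (a) Take a 3-CNF formula with $a$ variables and $O(a^3)$ clauses. Split the variables into $k=\lceil\sqrt a\,\rceil$ non-empty groups of size at most $k$. Join two hub vertices by $k$ internally disjoint paths. Path $j$ has one *bundle* of parallel edges for each assignment $y$ to group $j$.

Let $d_r(j,y)$ be the number of literals of clause $r$ that belong to group $j$ and are false under $y$, and put $d_0=0$. Bundle $(j,y)$ contains:

- one edge of class $j$ and weight $2^{j-1}$;
- for each clause $r$, one edge of class $k+r$ and weight $4+d_r(j,y)-d_{r-1}(j,y)\ge1$.

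The budgets are
$$B_j=2^j-1\quad(j\le k),\qquad B_{k+r}=2^k-1+4kr+2.$$

The network is disconnected exactly when two bundles of one path are down, or one bundle of every path is down. Two bundles of path $j$ do not fit, since their edges of class $j$ weigh $2^j>B_j$.

A choice of one bundle per path is an assignment to all variables. It meets the first $k$ budgets exactly. By telescoping, its weight up to class $k+r$ is $2^k-1+4kr$ plus the number of false literals in clause $r$. So it fits exactly when the assignment satisfies the formula.

Thus $F$ is a union of $M\le2^a+n^2$ cuts, and one of them fits if and only if the formula is satisfiable. Put $t_0=100n^2$, and let $\epsilon$ be the largest power of $1/2$ with $(2^a+n^2)\,n\epsilon t_0\le1/4$.

If the formula is satisfiable, Lemma 5.1 and monotonicity give
$$U_s(1)\ge\frac1{8n^2},\qquad G\le\mathbb E_s\tau\le\frac1{U_s(1)}\le8n^2,$$
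with $G$ as in (10).

If it is not, then $U_s(1)\le1/(400n^2)$ and $U_s(t_0)\le1/4$. At each time the system is in $s$ with probability at least $1-n\epsilon\ge3/4$. Hence
$$\mathbb E_s\tau\ge G\ge t_0\left(\tfrac34-\tfrac14\right)=50n^2.$$
Since $R_s$ is known, a factor-2 approximation of any of the three measures decides satisfiability.

The number of edges and the budgets are at most $2^{O(k)}\mathrm{poly}(a)$, and $\log(1/\epsilon)=O(a+\log n)$. So the instance has $N=2^{O(\sqrt a)}$ bits and can be built in time $2^{O(\sqrt a)}$. A running time of $N^{o(\log N)}$ would be $2^{o(a)}$.

(b) Use $k=a$ groups of one variable each. Omit the first $k$ classes, and the term $2^k-1$ in the other budgets. Let the system be down when the two hubs are disconnected. This is a series-parallel system whose minimal cuts are exactly the assignments. The same estimates apply, and now $N=\mathrm{poly}(a)$.

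(c) In (b), take a formula in which each variable occurs between one and four times, which remains NP-hard [Tovey 1984]. If variable $j$ occurs in neither clause $r$ nor clause $r-1$, its edges for clause $r$ have weight $4$ in both bundles. Delete them, and lower the budgets for clause $r$ and all later clauses by $4$. The budgets remain positive and non-decreasing, and the same assignments fit.

Each path now has a bounded number of components. Regard it as one subsystem. Then $F$ is the product, over the paths, of the sets of states in which a bundle is down. ∎

Part (b) shows that the dependence on $\kappa$ in Theorem 4.12 cannot be made polylogarithmic unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Part (c) explains why a listed cut prescribes one state per subsystem, and not a set of states.

## 6. Conclusions

For independent Markovian subsystems with listed cuts, neither high redundancy nor widely separated time scales prevents polynomial-time estimation of the unreliability and the regenerative failure probability. The same holds for the mean time to failure of monotone systems. For all-terminal networks of independent two-state links, redundancy alone is also no obstacle. Unrestricted repair time scales, however, raise the complexity at constant accuracy to $N^{\Theta(\log N)}$, under the randomised Exponential Time Hypothesis.

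These are complexity results. The estimators have a small, controlled bias, the polynomials have not been optimised, and we have run no experiments.

Several directions remain open. Our method needs computable transition probabilities, which is why it excludes repair crews shared between subsystems. We do not know whether heterogeneous $k$-out-of-$n$ systems have a fully polynomial scheme when $\kappa$ is unrestricted. Finally, it would be useful to find the level of redundancy at which a tuned implementation overtakes Path-ZVA.
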